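# Sharp Asymptotic Loss Bounds for Noisy Extremum Seeking through an Undamped Euler–Bernoulli Beam

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least cumulative loss of extremum seeking (ES) through a known, undamped Euler–Bernoulli (EB) beam. The displacement of the sliding end drives an unknown smooth, strongly concave map with Hessian $-h$ at its maximizer. The map output is measured in white noise of intensity $\sigma$, and the initial energy of the beam is at most $E$. The controller knows $\sigma$, $E$, the horizon $T$ and bounds on the curvature. If the beam state is measured exactly, the minimax expected loss is asymptotic to $\sigma\sqrt T$ as $T\to\infty$. If only the map output is measured, it is asymptotic to $9(60\pi)^{-4/9}(hE\sigma^8T^5)^{1/9}$. The lower bounds allow position and moment inputs of any size, and explicit controllers attain them with the position input alone. The second lower bound persists when the map is a known quadratic and any fixed number of modes is measured. Its constant comes from the spectral edge of a random matrix in the Hessian of the log-posterior.

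## I. Introduction

A flexible structure may have to be held at an operating point that is specified only as the maximizer of a measured performance index. Extremum seeking finds such points by perturbing the plant [1]. Designs that compensate for actuators governed by partial differential equations (PDEs) are collected in [2]. Later work removes the steady-state bias for delay and diffusion actuators [3] and treats diffusion with cost feedback only [4].

For the EB beam, the first ES design is due to Biazetto, de Andrade, Oliveira and Krstic [5]. It combines sinusoidal probing with backstepping feedback of the distributed state. The revised design [6] converges locally, with ultimate error $|a|+\mathcal O(\omega^{-1/2})$ for a probe of amplitude $a$ and frequency $\omega$. The probe is never turned off, so the lost performance grows linearly in time. This leaves two questions. How small can the loss be made by any design, and what does it cost to dispense with the distributed measurement?

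With a noisy output, these are questions about regret. For finitely many unknown parameters the typical order is $\sqrt T$ [7], [8], and lower bounds often use the van Trees inequality [9]. Sharp constants and the benefit of probing early have been studied in scalar models [10], [11]. Our problem is also related to bandits with a covariate, the covariate being the phase of the vibration. With Lipschitz dependence on a scalar covariate, the orders $T^{3/5}$ [12] and $T^{2/3}$ [13] are known up to logarithms, under different hypotheses. Those works have no actuator dynamics and do not identify leading constants.

This paper answers both questions asymptotically, for smooth strongly concave maps, white output noise and initial states of bounded energy. With state measurement, the minimax loss is $(1+o(1))\sigma\sqrt T$. This part follows the scalar theory and serves as a benchmark. Our main result is that, without state measurement, the minimax loss is

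$$
(C_*+o(1))\,(hE\sigma^8T^5)^{1/9},\qquad C_*=\frac{9}{(60\pi)^{4/9}}\approx0.877 .
$$

To our knowledge, no loss lower bound was previously available for this plant.

The exponent reflects a bias–variance balance similar to that of [12]. The difficulty is the constant, because an adaptive controller might learn from its own residual vibration, which enters the output nonlinearly. The Hessian of the log-likelihood contains a zero-mean noise term that disappears from the usual Fisher information. We keep this term. Since the beam frequencies are proportional to squares, few of their sums and differences coincide, and the term behaves like a Wigner matrix. Positivity of the posterior information then forces the normalized loss above a spectral edge. That edge equals the cost of probing once and applying Pinsker's filter [14].

Section II states the problem, and Section III constructs the controllers. Section IV proves the upper and lower bounds. Section V evaluates the formulas in an example, and Section VI concludes.

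## II. Problem Formulation

### A. Euler–Bernoulli Beam Mathematical Model

As in [5], the beam satisfies

$$
\begin{aligned}
&u_{tt}+u_{xxxx}=0,\qquad u_x(t,0)=u_{xxx}(t,0)=0,\\
&u(t,1)=\theta_1(t),\qquad u_{xx}(t,1)=\theta_2(t),
\end{aligned}\tag{1}
$$

and the map input is $\Theta(t)=u(t,0)$. We allow all inputs $\theta_1\in H^1(0,T)$ and $\theta_2\in L^2(0,T)$ with $\theta_1(0)=0$.

**Assumption 1.** The initial state belongs to $H^2(0,1)\times L^2(0,1)$, satisfies $u_x(0,0)=u(0,1)=0$, and has energy $\frac12\int_0^1(u_t^2+u_{xx}^2)\,dx\le E$, where $E>0$.

For $n\ge1$, set

$$
k_n=(n-\tfrac12)\pi,\qquad \omega_n=k_n^2=(2n-1)^2\frac{\pi^2}{4},\qquad \psi_n(t)=\sqrt2\,(\cos\omega_nt,\sin\omega_nt).
$$

The modal coordinates $u_n=2\int_0^1u\cos(k_nx)\,dx$ obey $\ddot u_n+\omega_n^2u_n=2(-1)^n(k_n\theta_2-k_n^3\theta_1)$. Solving these equations gives $\Theta=f+v$, with free and forced parts

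$$
f(t)=\sum_n\xi_n\cdot\psi_n(t),\qquad \frac12\sum_n\omega_n^2|\xi_n|^2\le E,\tag{2}
$$

$$
v(t)=\theta_1(t)+\sum_n\frac{2(-1)^n}{k_n}\int_0^t\big[\dot\theta_1(s)\cos\omega_n(t-s)+\theta_2(s)\sin\omega_n(t-s)\big]ds.\tag{3}
$$

The vectors $\xi_n\in\mathbb R^2$ encode the initial state, and the constraint in (2) is exactly Assumption 1.

All modes have the common period $P=8/\pi$. We write $\langle\cdot\rangle$ for the mean over a period and $\|r\|^2=\langle r^2\rangle$. The constant $1$ and the components of the $\psi_n$ are orthonormal. By the Bessel and Cauchy–Schwarz inequalities, (3) converges uniformly, so $v$ is continuous.

Let $\mathcal V_N$ be the span of $1$ and the components of $\psi_1,\dots,\psi_N$, and let $S_N$ be the orthogonal projection onto it. From (2) and Cauchy–Schwarz,

$$
\|f-S_Nf\|\le CN^{-2},\qquad \|r\|_\infty\le C\big(\sqrt N\|r\|+N^{-3/2}\big)\quad\text{if } r-f\in\mathcal V_N.\tag{4}
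$$

### B. Control Problem

Fix constants $0<\underline h\le\overline h$ and $L,B,\sigma>0$.

**Assumption 2.** The map $Q\in C^2(\mathbb R)$ satisfies $\underline h\le-Q''\le\overline h$, and $Q''$ is $L$-Lipschitz. Its maximizer $\Theta^*$ and maximum $y^*$ lie in $[-B,B]$. We write $h=-Q''(\Theta^*)$.

The output $y=Q(\Theta)$ is observed through

$$
dY=y\,dt+\sigma\,dW,\qquad Y(0)=0,
$$

where $W$ is a standard Brownian motion. The loss is

$$
\mathcal R_T=\mathbb E\int_0^T(y^*-y(t))\,dt .
$$

An *output controller* is a measurable, nonanticipating rule that assigns inputs to each continuous path $Y$ and each value of an independent random seed, and for which the closed loop has a weak solution. A *state controller* may also use $(\xi_n)$. This amounts to measuring the whole beam without noise at all times.

Let $\mathcal R_T^{\rm out}$ and $\mathcal R_T^{\rm state}$ be the infima, over the respective controllers, of the supremum of $\mathcal R_T$ under Assumptions 1 and 2 with $h$ fixed.

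Constants $C$ may depend on $\underline h,\overline h,L,B,E,\sigma$, but not on $T$, the map or the initial state. For a random variable, $Z=\mathcal O_*(\varepsilon)$ means $(\mathbb E|Z|^p)^{1/p}\le C_p\varepsilon$ for every $p\ge1$, with the same uniformity.

## III. Extremum Seeking Boundary Control Design

Throughout the design $\theta_2=0$, and all operations start at multiples of $P$. Between actuator movements, $\Theta-\Theta^*$ will be a $P$-periodic function, called the *residual*. The initial residual is $f-\Theta^*$.

### A. Trajectory Generation

The common period makes the classical moment method explicit.

**Lemma 1.** Let $g=c_0+\sum_{n\le N}c_n\cdot\psi_n$ with $N\ge1$. Apply

$$
\dot\theta_1(t)=\frac1P\Big[c_0+\sum_{n\le N}(-1)^nk_n\,c_n\cdot\psi_n(t)\Big]
$$

for one period, and then hold $\theta_1$ constant. This changes the residual from $r$ to $r+g$. During that period, $\theta_1$ moves by at most $C\|g\|$ and the loss is at most $C(\|r\|^2+N^2\|g\|^2)$.

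*Proof.* Over a period, the integral of $\cos\omega_n(t-s)\,\psi_m(s)$ in $s$ is $\frac P2\psi_n(t)$ if $m=n$, and zero otherwise. By (3), the input therefore adds $g$ to $v$ from the end of the period on.

Within the period, Bessel's inequality and $\sum k_n^{-2}<\infty$ bound its contribution to $v$ by $C\|\dot\theta_1\|\le CN\|g\|$. The loss bound follows from $y^*-y\le\frac12\overline h(\Theta-\Theta^*)^2$. Finally, $\theta_1$ moves by at most $|c_0|+C\sum|c_n|/k_n\le C\|g\|$. ∎

We call this operation a *transfer by $g$*.

### B. Probing and Demodulation Signals

A *probe* has parameters $(a,\tau,N)$, where $\tau$ is a multiple of $2P$. It holds the residual at $r+a$ on an interval $\Delta_+$ and at $r-a$ on an interval $\Delta_-$, each of length $\tau/2$, and then returns it to $r$. Its output is

$$
G=\sum_\varphi\frac{\varphi}{a\tau}\Big(\int_{\Delta_+}\varphi\,dY-\int_{\Delta_-}\varphi\,dY\Big),
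$$

where $\varphi$ runs over the orthonormal basis of $\mathcal V_N$. Thus

$$
G=S_ND_a(r)+\frac{\sigma}{a\sqrt\tau}\,\zeta,\qquad D_a(s)=\frac{Q(\Theta^*+s+a)-Q(\Theta^*+s-a)}{2a},\tag{5}
$$

where $\zeta$ is standard Gaussian in $\mathcal V_N$ and independent of the past. Since $D_a(s)$ is an average of $Q'$, Assumption 2 gives

$$
|s+D_a(s)/\overline h|\le(1-\underline h/\overline h)|s|+a,\qquad |D_a(s)+hs|\le\tfrac L2(s^2+a^2).\tag{6}
$$

### C. Control Laws

Define a modal cutoff, an information level and a probing budget by

$$
\nu=\Big(\frac{60h^2E^2T}{\pi^8\sigma^2}\Big)^{1/9},\qquad I=\frac{4h}{\sigma}\sqrt{\frac{T\nu}{15}},\qquad J=\frac{\sigma^2I}{2h}.\tag{7}
$$

Direct substitution shows that

$$
\frac{h^2T}{\sigma^2I^2}=\frac{15}{16\nu},\qquad E=\frac{2\pi^4\nu^5}{15I},\qquad \frac94J=C_*(hE\sigma^8T^5)^{1/9}.\tag{8}
$$

For large $T$, the output controller runs four stages. The first is a Kiefer–Wolfowitz iteration [15] on periodic functions, and the last uses Pinsker's filter [14].

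1. *Approach.* Fix $b>1$ with $(1-\underline h/\overline h)b^2<1$. For $j=1,2,\dots$, as long as $b^j\le T^{1/11}$, probe with parameters $(b^{-2j},2P\lceil b^{9j}\rceil,\lceil b^j\rceil)$ and transfer by $G/\overline h$. Let $g$ be the sum of these transfers. The residual is now $r=f-\Theta^*+g$.

2. *Hessian estimation.* Set $a=T^{-1/7}$ and $\tau_0=P\lceil T^{3/4}\rceil$. Hold the residual at $r+a$, $r-a$ and $r$, each for time $\tau_0$, and record the increments $Y_+,Y_-,Y_0$ of $Y$. Let $\hat h$ be the projection of $(2Y_0-Y_+-Y_-)/(a^2\tau_0)$ onto $[\underline h,\overline h]$. Define $\hat\nu,\hat I$ by (7) with $\hat h$ in place of $h$.

3. *Main probe.* Probe with the same $a$, with $N=\lceil T^{1/6}\rceil$, and with $\tau$ the least multiple of $2P$ such that $\tau\ge\sigma^2\hat I/(\hat ha)^2$. Set $U=-G/\hat h-g$.

4. *Final correction.* Transfer by $-g-\mathcal LU$ and hold $\theta_1$ constant. The filter $\mathcal L$ preserves constants and multiplies the $n$th harmonic by $\big(1-\omega_n/(\pi\hat\nu)^2\big)_+$.

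The state controller differs in two places. It takes $\hat I=\hat h\sqrt T/\sigma$, and its final transfer is by $-g-S_Nf-\langle U\rangle$. In both cases Stages 1–3 take time $\mathcal O(T^{53/63})$, so they end before $T$.

## IV. Loss Analysis

### A. Loss of the Proposed Controllers

**Proposition 1.** Uniformly under Assumptions 1 and 2, the output controller has $\mathcal R_T\le(\frac94+o(1))J$, and the state controller has $\mathcal R_T\le(1+o(1))\sigma\sqrt T$. Both satisfy $\sup_{t\le T}|\theta_1(t)|=\mathcal O_*(1)$.

*Proof.* *Stage 1.* Let $r_j$ be the residual before step $j$, whose probe has parameters $(a_j,\tau_j,N_j)$. By (5),

$$
r_{j+1}=S_{N_j}\big[r_j+D_{a_j}(r_j)/\overline h\big]+(f-S_{N_j}f)+\frac{\sigma\zeta_j}{\overline h\,a_j\sqrt{\tau_j}} .
$$

Since $\|\zeta_j\|=\mathcal O_*(b^{j/2})$, (4) and (6) give

$$
\|r_{j+1}\|\le(1-\underline h/\overline h)\|r_j\|+\mathcal O_*(b^{-2j}).
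$$

By the choice of $b$, $\|r_j\|=\mathcal O_*(b^{-2j})$. With Lemma 1, step $j$ has expected loss $\mathcal O(b^{5j})$. The stage therefore costs $\mathcal O(T^{5/11})$ and ends with

$$
\|r\|=\mathcal O_*(T^{-2/11}),\qquad \|r\|_\infty=\mathcal O_*(T^{-3/22}).\tag{9}
$$

*Stage 2.* The cost is $\mathcal O(a^2\tau_0)=\mathcal O(T^{13/28})$. The second difference quotient has bias at most $L(\|r\|+a)$ and Gaussian noise of variance $6\sigma^2/(a^4\tau_0)$. Hence

$$
\hat h-h=\mathcal O_*(T^{-5/56}).\tag{10}
$$

Since $\hat h\in[\underline h,\overline h]$, every fixed power of $\hat h/h$ has mean $1+o(1)$. The first two stages together cost $o(\sqrt T)$.

*Stage 3.* Taylor's formula bounds the loss on $\Delta_+\cup\Delta_-$ by

$$
\tau\Big[\frac h2a^2+C\big(a^3+a\|r\|+\|r\|^2\big)\Big].
$$

By (9) and (10), its mean is $(1+o(1))J$ for the output controller and $(\frac12+o(1))\sigma\sqrt T$ for the state controller. The transfers cost $o(1)$. By (5),

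$$
U=S_Nf-\Theta^*+\delta+\varsigma\zeta,\qquad \delta=-S_N\big[r+D_a(r)/\hat h\big],\qquad |\varsigma|\le\hat I^{-1/2},
$$

where $\varsigma$ is determined by the first two stages. From (6), (9) and (10),

$$
\|\delta\|\le C\big(|\hat h-h|\,\|r\|+\|r\|_\infty\|r\|+a^2\big)=\mathcal O_*(T^{-0.27}).\tag{11}
$$

*Stage 4.* For the output controller, the final residual is

$$
r_{\rm f}=(f-\mathcal Lf)-\varsigma\mathcal L\zeta-\mathcal L\delta .
$$

By (2), $\|f-\mathcal Lf\|^2\le2E/(\pi\hat\nu)^4$. The squared multipliers of $\mathcal L$ sum to $2\hat\nu\int_0^1(1-x^2)^2dx+\mathcal O(1)=\frac{16}{15}\hat\nu+\mathcal O(1)$. Conditioning on the first two stages and using (10), (11) and (8), we obtain

$$
\mathbb E\|r_{\rm f}\|^2\le(1+o(1))\Big(\frac{2E}{\pi^4\nu^4}+\frac{16\nu}{15I}\Big)=(1+o(1))\frac{4\nu}{3I},\qquad \|r_{\rm f}\|=\mathcal O_*(T^{-2/9}).
$$

For the state controller, $r_{\rm f}=(f-S_Nf)-\varsigma\langle\zeta\rangle-\langle\delta\rangle$, and so

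$$
\mathbb E\|r_{\rm f}\|^2\le(1+o(1))\frac{\sigma}{h\sqrt T},\qquad \|r_{\rm f}\|=\mathcal O_*(T^{-1/4}).
$$

In both cases the final transfer costs $\mathcal O(T^{1/3-4/11})=o(1)$. The remaining loss is at most

$$
(T+P)\,\mathbb E\Big[\Big(\frac h2+C\|r_{\rm f}\|_\infty\Big)\|r_{\rm f}\|^2\Big],
$$

and $\|r_{\rm f}\|_\infty=\mathcal O_*(T^{-5/36})$ by (4). Using (8), this is at most $(\frac54+o(1))J$ and $(\frac12+o(1))\sigma\sqrt T$, respectively. Adding the stages proves the loss bounds.

The norms of all transfers sum to $\mathcal O_*(1)$, so Lemma 1 gives the bound on $\theta_1$. ∎

### B. Likelihood and Posterior Information

Now consider an arbitrary controller. Its forced response $v$ is a function of $Y$ and the seed, and is continuous for every path. By Girsanov's theorem [16, Ch. 7], conditionally on the seed, the law of $Y$ has density

$$
\mathsf L=\exp\Big(\frac1{\sigma^2}\int_0^Ty\,dY-\frac1{2\sigma^2}\int_0^Ty^2dt\Big),\qquad y=Q(f+v),\tag{12}
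$$

with respect to the law of $\sigma W$. We refer to $Y$ and the seed as the *data*. Derivatives of $\mathsf L$ in unknown parameters are taken with the data, and hence $v$, held fixed.

Both lower bounds use an integration by parts of the kind that underlies the van Trees inequality [9].

**Lemma 2.** Let $\chi\in C_c^\infty(\mathbb R^d)$, let $V$ be smooth, and let $\partial$ denote differentiation along a smooth divergence-free vector field. Then

$$
\int\big(\chi^2\partial^2V+(\partial\chi)^2\big)e^{-V}=\int(\chi\,\partial V-\partial\chi)^2e^{-V}\ge0 .
$$

*Proof.* The two integrands differ by $\partial(\chi^2e^{-V}\partial V)$, whose integral is zero. ∎

### C. A Random Matrix Generated by the Beam Modes

In this subsection $T$ is a multiple of $P$. Fix a small $\epsilon>0$, on which constants may now depend. Set

$$
x_n=\frac{n-1/2}{\nu},\qquad \lambda(x)=\frac{x^2}{1-x^2},\qquad \kappa=\frac{15}{16\nu}.
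$$

Stack the $\psi_n$ with $x_n\in[\epsilon,1-\epsilon]$ into a vector $\phi(t)\in\mathbb R^d$. Then

$$
d=2(1-2\epsilon)\nu+\mathcal O(1),\qquad |\phi(t)|^2=d,\qquad \langle\phi\phi^\top\rangle=\mathrm{Id}.
$$

Let $\Lambda$ be diagonal, with entry $\lambda(x_n)$ on both coordinates of mode $n$. Define

$$
A(t)=\phi(t)\phi(t)^\top-\mathrm{Id},\qquad \Gamma=-\sqrt{\frac\kappa T}\int_0^TA\,dW,\qquad X=\Gamma-\Lambda .\tag{13}
$$

The next lemma is where the quadratic spacing of the beam frequencies is used. The Frobenius norm is denoted by $\|\cdot\|_F$.

**Lemma 3.** For every $w\in L^2(0,T)$,

$$
\Big\|\sqrt{\frac\kappa T}\int_0^TwA\,dt\Big\|_F\le Cd^{-3/8}\|w\|_{L^2(0,T)} .
$$

*Proof.* A fixed unitary matrix maps $\phi(t)$ to $(e^{\pm i\omega_nt})_n$. In this basis $A$ has zero diagonal. Each other entry is $e^{im\pi^2t/4}$ with $m=\pm(2n-1)^2\pm(2n'-1)^2$ and $0<|m|\le Cd^2$.

The number of representations of $m\ne0$ as a sum or difference of two squares is at most a constant times the number of divisors of $|m|$. That number is $\mathcal O(|m|^{1/8})$ [17]. Each frequency therefore occurs in at most $Cd^{1/4}$ entries. The claim follows from Bessel's inequality and $\kappa\le C/d$. ∎

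We also need a standard maximal bound. Let $Z(t)$ be a random real $P$-periodic trigonometric polynomial of degree $\mathcal O(d^2)$ such that $\mathbb P(|Z(t)|>s)\le Ce^{-s^2/2\varrho^2}$ for all $t$ and $s>0$. By Bernstein's inequality, $\|Z\|_\infty$ is at most twice its maximum modulus on a grid of $\mathcal O(d^2)$ points. A union bound gives

$$
\|Z\|_\infty=\mathcal O_*\big(\varrho\sqrt{\log d}\big).\tag{14}
$$

Let $\beta(x)=c_\epsilon(1-x^2)$, where $c_\epsilon>0$ is chosen so that $\frac{15}8\int_\epsilon^{1-\epsilon}\beta^2dx=1$. Define

$$
e_\epsilon=\frac{15}8\int_\epsilon^{1-\epsilon}(2\beta-\lambda\beta^2)\,dx .
$$

As $\epsilon\to0$, we have $c_\epsilon\to1$ and

$$
e_\epsilon\to\frac{15}8\Big(\frac43-\frac2{15}\Big)=\frac94 .\tag{15}
$$

For $K>0$, let $\mathcal K$ be the compact convex set of symmetric positive semidefinite matrices $\Pi$ with

$$
\sup_t\phi(t)^\top\Pi\phi(t)\le1,\qquad \|\Pi\|_F\le K/\sqrt d .
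$$

Averaging the first constraint gives $\operatorname{tr}\Pi\le1$. Put $\Psi(X)=\max_{\Pi\in\mathcal K}\operatorname{tr}(\Pi X)$, which is nonnegative.

**Lemma 4.** Let $0<e<e_\epsilon$. Every sequence of horizons tending to infinity has a subsequence along which $\liminf\mathbb E\Psi(X)\ge e$, for some fixed $K$.

*Proof.* *Step 1: Uniformity in time.* Expand $A(t)=\sum_lA_l\varphi_l(t)$ in finitely many real orthonormal trigonometric functions. Then $\Gamma=\sqrt\kappa\sum_l\eta_lA_l$ with independent standard Gaussian $\eta_l$. By Lemma 3, $\eta\mapsto\Gamma$ is $Cd^{-3/8}$-Lipschitz in the Frobenius norm.

Let $F:\mathbb R\to\mathbb R$ be Lipschitz. For symmetric matrices, $\|F(X)-F(X')\|_F\le\operatorname{Lip}(F)\|X-X'\|_F$. Thus $d^{-1}\phi(t)^\top F(X)\phi(t)$ is an $\mathcal O(d^{-3/8})$-Lipschitz function of $\eta$.

A time shift acts on $\phi$ by a block rotation that commutes with $\Lambda$ and, by periodicity, preserves the law of $\Gamma$. Hence $\mathbb E\,\phi(t)^\top F(X)\phi(t)$ does not depend on $t$, and it equals its time average $\mathbb E\operatorname{tr}F(X)$. Gaussian concentration and (14) now give

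$$
\frac1d\,\mathbb E\sup_t\big|\phi(t)^\top F(X)\phi(t)-\mathbb E\operatorname{tr}F(X)\big|\to0 .\tag{16}
$$

This extends to complex-valued $F$ by taking real and imaginary parts.

*Step 2: The limiting spectrum.* Let $\mu_d$ be $\kappa$ times the expected eigenvalue counting measure of $X$. Its mass tends to $\frac{15}8(1-2\epsilon)$, and its second moment $\kappa^2(d^2-d)+\kappa\operatorname{tr}\Lambda^2$ is bounded. Pass to a subsequence along which $\mu_d$ converges weakly to a measure $\mu$.

Fix $z$ with $\operatorname{Im}z>0$, and set $R=(z-X)^{-1}$ and $m_d=\kappa\,\mathbb E\operatorname{tr}R$. Gaussian integration by parts gives

$$
\mathbb E[\Gamma R]=\kappa\sum_l\mathbb E[A_lRA_lR]=\kappa\,\mathbb E\big[\langle(\phi^\top R\phi)\,\phi\phi^\top\rangle R\big]-\kappa\,\mathbb ER^2 .
$$

The operator norm of $R$ is at most $1/\operatorname{Im}z$, and that of $\langle w\phi\phi^\top\rangle$ is at most $\|w\|_\infty$. By (16), $\mathbb E[\Gamma R]=m_d\,\mathbb ER+o(1)$ in operator norm. Since $(z+\Lambda)R=\mathrm{Id}+\Gamma R$, it follows that

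$$
(z-m_d+\Lambda)\,\mathbb ER=\mathrm{Id}+o(1).
$$

The first factor has a uniformly bounded inverse because $\operatorname{Im}m_d\le0$. Inverting it and taking traces, we find that $m(z)=\int(z-s)^{-1}d\mu(s)$ satisfies Pastur's equation [18],

$$
m(z)=\frac{15}8\int_\epsilon^{1-\epsilon}\frac{dx}{q(z)+\lambda(x)},\qquad q(z)=z-m(z).\tag{17}
$$

*Step 3: The spectral edge.* We show that $s_0=\sup\operatorname{supp}\mu$ is at least $e_\epsilon$. We may assume $s_0<\infty$. On $(s_0,\infty)$ the function $q$ is real and continuous, and it tends to infinity with $s$.

In the upper half-plane, $\operatorname{Im}q>-\operatorname{Im}m$. Taking imaginary parts in (17) and applying Fatou's lemma therefore gives

$$
\frac{15}8\int_\epsilon^{1-\epsilon}\frac{dx}{(q(s)+\lambda(x))^2}\le1\qquad(s>s_0).
$$

This integral would diverge if $q(s)=-\lambda(\epsilon)$. Hence $q(s)>-\lambda(\epsilon)=-\min\lambda$ for all $s>s_0$, and (17) remains valid there. Since $1/p\ge2\beta-\beta^2p$ for $p>0$,

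$$
s=q(s)+m(s)\ge q(s)+\frac{15}8\int_\epsilon^{1-\epsilon}\big(2\beta-\beta^2(q(s)+\lambda)\big)dx=e_\epsilon .
$$

Letting $s\downarrow s_0$ proves the claim.

*Step 4: A test matrix.* Take $F(s)=\min\{(s-e)_+,1\}$. By Step 3, $d^{-1}\mathbb E\operatorname{tr}F(X)$ tends to some $c>0$. By (16), both $d^{-1}\operatorname{tr}F(X)$ and $d^{-1}\sup_t\phi^\top F(X)\phi$ tend to $c$ in probability. Set

$$
\Pi_*=\frac{F(X)}{\sup_t\phi(t)^\top F(X)\phi(t)},\qquad K=\frac2c .
$$

Since $\|F(X)\|_F\le\sqrt d$, the matrix $\Pi_*$ is defined and belongs to $\mathcal K$ with probability tending to one. Moreover, $\operatorname{tr}(\Pi_*X)\ge e\operatorname{tr}\Pi_*$, and $\operatorname{tr}\Pi_*\to1$ in probability. As $\Psi\ge0$, the lemma follows. ∎

### D. Lower Bounds

**Proposition 2.** Let $Q(\Theta)=-\frac h2\Theta^2$ be known to the controller. The minimax loss of output controllers over the initial states of Assumption 1 is at least $(\frac94-o(1))J$. This remains true if the first $o(T^{1/9})$ modal coordinates and their velocities are measured without noise.

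*Proof.* Suppose not. Then there are horizons $T\to\infty$ and controllers whose worst-case loss is at most $e'J$, for some $0<e'<9/4$. The loss is nondecreasing in time, so after slightly increasing $e'$ we may round $T$ down to a multiple of $P$. By (15), choose $\epsilon$ and $e$ with $e'<e<e_\epsilon$. Take the subsequence and the constant $K$ of Lemma 4.

*Step 1: A prior on the initial state.* We truncate Pinsker's least favorable prior [14]. Let $f=I^{-1/2}\alpha\cdot\phi$ with $\alpha\in\mathbb R^d$, and let $\gamma$ be the density of $N(0,\Lambda^{-1})$. By (8), the initial energy divided by $E$ is

$$
\mathcal E(\alpha)=\frac{15}{4\nu}\sum_nx_n^4|\alpha_n|^2 .
$$

Under $\gamma$, its variance is $\mathcal O(1/d)$ and its mean tends to $\mathcal E_0=\frac{15}2\int_\epsilon^{1-\epsilon}x^2(1-x^2)\,dx<1$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one near $\mathcal E_0$ and vanishes on $[1,\infty)$, and put $\chi=\chi_0\circ\mathcal E$. Then $\int\chi^2\gamma\to1$. Also $|\nabla\chi|^2\le C/d$, because $|\nabla\mathcal E|^2\le15\mathcal E/\nu$.

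Draw $\alpha$ from the density proportional to $\chi^2\gamma$. From now on, expectations include this draw. Assumption 1 always holds, so

$$
\overline{\mathcal R}:=\frac h2\,\mathbb E\int_0^T\Theta^2dt\le e'J.\tag{18}
$$

The modes with $x_n<\epsilon$ start at rest. They are functions of the inputs, and measuring them adds no information.

*Step 2: Positivity.* Put $V=-\log(\gamma\mathsf L)$. For fixed data, this is a polynomial in $\alpha$. Differentiate (12) twice and then substitute $dY=-\frac h2\Theta^2dt+\sigma\,dW$. With (8) and (13), the result is

$$
\begin{aligned}
\nabla^2V&=\Lambda+\frac{h^2}{\sigma^2I}\int_0^T\Theta^2\phi\phi^\top dt+\frac h{\sigma I}\int_0^T\phi\phi^\top dW\\
&=\frac h{2J}\int_0^T\Theta^2\phi\phi^\top dt-X+\sqrt{\frac\kappa T}\,W(T)\,\mathrm{Id}.
\end{aligned}\tag{19}
$$

Let $\Pi\in\mathcal K$ be any measurable function of the data. For fixed data, apply Lemma 2 along each eigenvector of $\Pi$ and sum with the eigenvalues as weights. Then integrate over the data. Fubini's theorem applies by (18) and (19), and $\mathsf L$ integrates to one. We obtain

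$$
\mathbb E\operatorname{tr}(\Pi\nabla^2V)\ge-\frac{\int|\nabla\chi|^2\gamma}{\int\chi^2\gamma}\ge-\frac Cd .
$$

Using (19), $\phi^\top\Pi\phi\le1$ and $\operatorname{tr}\Pi\le1$, we conclude that

$$
\overline{\mathcal R}/J\ge\mathbb E\operatorname{tr}(\Pi X)-\sqrt\kappa-C/d .\tag{20}
$$

*Step 3: Approximating $X$ from the data.* The noise $W$ is not a function of the data, but the process

$$
W^0(t)=\frac1\sigma\Big(Y(t)+\frac h2\int_0^tv^2ds\Big)
$$

is. Define $X^0$ by (13) with $W^0$ in place of $W$. Since $dW^0-dW=\frac h{2\sigma}f(f-2\Theta)\,dt$, Lemma 3 gives

$$
\|X-X^0\|_F\le Cd^{-3/8}\|f\|_\infty\big(\sqrt T\|f\|_\infty+\|\Theta\|_{L^2(0,T)}\big).
$$

The prior density is at most $C\gamma$, and under $\gamma$ each $f(t)$ is Gaussian with variance at most $Cd/I$. By (14), $\|f\|_\infty=\mathcal O_*(\sqrt{d\log d/I})$. Moreover, $\mathbb E\|\Theta\|_{L^2(0,T)}^2\le CI$ by (18), and $Td\le CI^2$ by (8). The Cauchy–Schwarz inequality yields

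$$
\mathbb E\|X-X^0\|_F\le Cd^{1/8}\log d=o(\sqrt d).\tag{21}
$$

Choose $\Pi$ to be the maximizer of $\operatorname{tr}(\Pi X^0)$ over $\mathcal K$ with least Frobenius norm. It is a measurable function of the data, and

$$
\operatorname{tr}(\Pi X)\ge\Psi(X)-\frac{2K}{\sqrt d}\|X-X^0\|_F .
$$

Now (20), (21) and Lemma 4 give $\liminf\overline{\mathcal R}/J\ge e>e'$, which contradicts (18). ∎

**Proposition 3.** Let the beam start at rest, and let $Q(\Theta)=y^*-\frac h2(\Theta-\Theta^*)^2$ with $h$ known and $(\Theta^*,y^*)\in[-B,B]^2$ unknown. Every state controller has worst-case loss at least $(1-CT^{-1/4})\sigma\sqrt T$.

*Proof.* Here $\Theta=v$. Draw $(\Theta^*,y^*)$ from a fixed density $\chi^2$ with $\chi\in C_c^\infty((-B,B)^2)$. We may assume that the average loss satisfies $\overline{\mathcal R}\le\sigma\sqrt T$.

Let $\bar v$ be the projection of $T^{-1}\int_0^Tv\,dt$ onto $[-B,B]$, and set

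$$
\mathcal I=\frac{h^2}{\sigma^2}\,\mathbb E\int_0^T(v-\bar v)^2dt,\qquad \rho^2=\mathbb E(\bar v-\Theta^*)^2 .
$$

The projection property gives

$$
\overline{\mathcal R}\ge\frac{\sigma^2\mathcal I}{2h}+\frac{hT\rho^2}2\ge\sigma\sqrt T\,\rho\sqrt{\mathcal I}.\tag{22}
$$

In particular, $\rho\le CT^{-1/4}$.

For fixed data, take $V=-\log\mathsf L$ and the divergence-free field $\partial=\partial_{\Theta^*}+h(\Theta^*-\bar v)\partial_{y^*}$. Then $\partial y=h(v-\bar v)$ and $\partial^2y=0$, so $\mathbb E\,\partial^2V=\mathcal I$. The function $\partial\chi$ is uniformly bounded.

Integrate by parts in the parameters, integrate over the data, and apply Cauchy–Schwarz and Lemma 2. This gives

$$
1=\int(\Theta^*-\bar v)\,\chi\,(\chi\,\partial V-2\partial\chi)\,e^{-V}\le\rho\big(\sqrt{\mathcal I}+C\big).
$$

Thus $\rho\sqrt{\mathcal I}\ge1-CT^{-1/4}$, and (22) proves the claim. ∎

### E. Main Result

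**Theorem 1.** Consider the beam (1) under Assumptions 1 and 2, with $\sigma,E>0$ and $h\in[\underline h,\overline h]$ fixed. Then

$$
\lim_{T\to\infty}\frac{\mathcal R_T^{\rm state}}{\sigma\sqrt T}=1,\qquad
\lim_{T\to\infty}\frac{\mathcal R_T^{\rm out}}{(hE\sigma^8T^5)^{1/9}}=\frac9{(60\pi)^{4/9}} .
$$

Both limits are attained by the controllers of Section III, whose tuning uses only $T,\sigma,E,\underline h,\overline h$. These controllers have $\theta_2=0$, and each moment of $\sup_t|\theta_1|$ is bounded uniformly in $T$. The second limit is unchanged if the map is the known quadratic $-\frac h2\Theta^2$ and the first $o(T^{1/9})$ modes are measured exactly.

*Proof.* Proposition 1 gives the upper bounds and the statements about the inputs. The quadratic maps in Propositions 2 and 3 satisfy Assumption 2, so those propositions give the lower bounds. The constant follows from (8). ∎

## V. Numerical Example

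The ratio of the two leading terms in Theorem 1 is $\frac92\sqrt{\nu/15}$. The price of not measuring the beam thus grows like the square root of the number of modes worth correcting.

For the values $h=1$ and $a=0.2$ used in [5], a persistent sinusoidal probe about the optimizer loses $ha^2/4=0.01$ per unit time. Over $T=10^6$ this amounts to $10^4$. With $E=1$ and $\sigma=0.01$, we have $\nu\approx7.4$, and the leading terms are $10$ with state measurement and about $31.5$ without it.

These numbers are evaluations of the asymptotic formulas, not simulations. The remainders in our proofs decay slowly.

## VI. Conclusions

For smooth strongly concave maps and white output noise, the linear loss of persistent probing can be reduced to $(1+o(1))\sigma\sqrt T$ when the beam state is measured, and no further. Without the distributed measurement, the best worst-case loss has order $T^{5/9}$, with the constant in Theorem 1. Neither the moment actuator nor exact sensing of a fixed number of modes improves that constant.

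The results concern the loss over a known horizon for an exactly known, undamped beam. The worst initial state may depend on the horizon, and we do not claim stabilization in the energy norm. The proofs use the common period of the modes and the scarcity of coincidences among sums and differences of their frequencies. We leave open the exact constant for other boundary conditions and for the wave equation, where the estimate of Lemma 3 fails.
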